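# An Approximation Scheme for Continuous Linear Programs with Markovian State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study continuous linear programs in which fluid moves through a finite network at rates proportional to the amount present, subject to linear constraints at every instant of a finite horizon. They include the fluid relaxations of Markovian many-server networks, queues with abandonment, and continuous-time restless bandits. These programs are not separated, so the approximation scheme of Fleischer and Sethuraman does not apply to them.

For nonnegative costs and piecewise constant rational data, we give an algorithm that either proves infeasibility or finds a control of cost at most $(1+\varepsilon)\mathsf{OPT}+\delta$. The control obeys the dynamics exactly. It meets every constraint at every instant up to a factor $1+\varepsilon$ and an additive $\delta$. The running time is polynomial in the binary length of the input, $1/\varepsilon$ and $\log(1/\delta)$.

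We also show that exact feasibility is coNP-hard to decide, and that no such scheme exists for arbitrary linear feedback unless P = NP. When the constraints are capacities, idling is allowed, and a nonnegative reward is maximized, no violation is needed. In that case the scheme also gives a near-optimal rule for the underlying stochastic network, provided that each capacity is at least $\varepsilon^{-2}$ times a logarithmic factor.

## 1 Introduction

Fleischer and Sethuraman [8] proved that separated continuous linear programs can be approximated in polynomial time. Separation means that there is no state feedback: the rate at which fluid can move does not depend on how much of it is present. We give an approximation scheme for networks with Markovian feedback, allowing a small violation of the constraints. This section states the problem, gives examples, reviews earlier work, and summarizes the results.

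### 1.1 Problem description and formulation

A network has a set $V$ of $n$ nodes and a further node $s$ that represents the outside. Each $v\in V$ has an initial supply $x_v^\circ\ge0$, an arrival rate $\alpha_v\ge0$, and a nonempty finite set of *modes*. We write $v(a)$ for the node of mode $a$.

At time $t$ the controller divides the fluid $x_v(t)$ at $v$ among the modes of $v$, placing $y_a(t)$ in mode $a$. This fluid moves to each other node $w\in V\cup\{s\}$ at rate $q_a(w)y_a(t)$, where $q_a(w)\ge0$.

We represent arrivals by an extra mode $0$ with $v(0)=s$, $q_0(v)=\alpha_v$ and $y_0\equiv1$. Let $\mathbf 1_v\in\mathbb R^V$ be the unit vector of $v$, with $\mathbf 1_s=0$. Define matrices $D$ and $Q$ by their columns
$$D_a=\mathbf 1_{v(a)},\qquad Q_a=\sum_w q_a(w)\,(\mathbf 1_w-\mathbf 1_{v(a)}).$$

**The Markovian flow problem (MFP).** Given a horizon $T>0$, a vector $c\ge0$ and matrices $P,C\ge0$,

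$$
\begin{aligned}
\text{minimize}\quad&\int_0^T c^{\mathsf T}y(t)\,dt\\
\text{subject to}\quad&x(t)=Dy(t)=x^\circ+\int_0^tQy(t')\,dt', && t\in[0,T],\\
&Py(t)\le Cy(t), && t\in[0,T],\\
&y(t)\ge0,\quad y_0(t)=1, && t\in[0,T].
\end{aligned}
$$

We call $Py\le Cy$ the *side constraints*. Every linear inequality in $x(t)$ and $y(t)$ has this form: constants multiply $y_0$, and negative terms move to the other side. In the *reward version* the same objective is maximized. We write $\mathsf{OPT}$ for the infimum or supremum.

### 1.2 Motivation

Consider a service network with pools of servers and impatient customers. Each customer class is a node with two modes. Waiting fluid abandons, or leaves to retry later, at a rate proportional to its amount. Fluid in service completes at a rate proportional to its amount, and is then routed onward. One side constraint bounds the fluid in service at each pool. Others can impose finite buffers, minimum service levels, or a limit on the fraction of a class that waits. Fluid models of this kind are standard [2, 7, 11].

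An arc with an exponential transit time is a node with one mode, and several such nodes give a phase-type transit time. A restless bandit [18] has an active and a passive mode in each state, with a constraint on the total active fluid.

In all these examples fluid keeps moving when the controller does nothing. The rates may also differ by many orders of magnitude. If $q$ is the largest rate, a uniform time grid that resolves the dynamics has at least $qT$ intervals, which can be exponential in the length of the input.

### 1.3 Previous work and related problems

Bellman's continuous linear programs [4] allow state feedback, and uniform discretization was used early in their duality theory [16]. Later algorithmic work concentrated on the separated case [1, 10, 14, 17]. Fleischer and Sethuraman [8] obtained cost $(1+\varepsilon)\mathsf{OPT}+\delta$ for that case by solving one linear program on a geometric grid. For models with feedback, recent work treats small systems analytically [7] or learns policies from numerical solutions [5]. We know of no published approximation algorithm for MFP with running time polynomial in $\log(qT)$.

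The analysis in [8] uses two facts, and feedback destroys both. The first is that replacing a control by its average on an interval preserves feasibility. In MFP a constant $y$ forces a constant $x=Dy$, so this replacement generally violates the dynamics. The second is that the optimal instantaneous holding cost is convex and decreasing. With feedback, one unit passing at unit rates through a free node and then a node of unit cost incurs the cost rate $te^{-t}$, which is neither.

Without side constraints or arrivals, MFP is a continuous-time Markov decision process. The discretizations of Fearnley, Rabe, Schewe and Zhang [6] for such processes have size polynomial in $qT$. They use dynamic programming on the state of a single particle. That method is not available here, because the side constraints couple all particles at every instant.

Several of our tools have precedents.

- Geometric grids, including grids refined at both ends, appear in [8].
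- Smoothing a flow by averaging over nearby times is used by Fleischer and Skutella [9].
- Our stability lemma combines the dissipation identity for convex entropies [12] with the level-set argument from proofs of Cheeger's inequality [15].

Related perturbation results are O'Cinneide's entrywise bound for stationary distributions [13] and asymptotic expansions for slowly changing chains [19].

### 1.4 Our contribution

Our main result, Theorem 4.1, is a polynomial-time algorithm that either proves MFP infeasible or returns a policy whose exact trajectory satisfies
$$\int_0^Tc^{\mathsf T}y\le(1+\varepsilon)\mathsf{OPT}+\delta,\qquad Py(t)\le(1+\varepsilon)Cy(t)+\delta\mathbf 1\quad\text{for all }t.$$
The policy splits the fluid at each node in proportions that change only at polynomially many times, fixed in advance. The number of these times does not depend on the number of side constraints.

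The proof constructs a polyhedron of polynomial size whose points we call *plans*. Smoothing any bounded, strictly positive trajectory in logarithmic time gives a plan. Conversely, the policy read from any plan follows that plan within a small *relative* error, in every coordinate and at every time. Relative error is what allows us to respect capacities that are exponentially smaller than the total amount of fluid.

The converse is the main step. A plan satisfies the dynamics only approximately, and the sum of its local errors need not be small. Lemma 3.2 shows that these errors do not accumulate if, on every cut, they are small compared with the geometric mean of the traffic across the cut and the fluid inside it. The bound does not depend on the rates and needs no mixing assumption.

Section 4 also gives two cases in which capacities can be met exactly. It then shows that, unless P = NP, neither the tolerance nor the sign condition on the rates can be dropped in general. Section 5 treats piecewise constant data, networks that combine feedback with the instantaneous arcs of [8], and stochastic networks with sufficiently large capacities.

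## 2 Preliminaries

### 2.1 Input form and size

There are $m$ modes, including mode $0$, and $R$ side constraints. All data, including $T$, are rationals whose numerators and denominators are at most $U\ge2$ in absolute value. We take $\varepsilon$ and $\delta$ to be reciprocals of positive integers. *Polynomial time* means polynomial in $m$, $R$, $\log U$, $1/\varepsilon$ and $\log(1/\delta)$.

### 2.2 Notation and definitions

Inequalities and absolute values of vectors are entrywise, and $\mathbf 1$ is the all-ones vector. We write $u\approx_\gamma u'$ if $e^{-\gamma}u'\le u\le e^\gamma u'$. For $x\in\mathbb R^V$ and $S\subseteq V$, put $x[S]=\sum_{v\in S}x_v$. The *content* of $x$ is $x[V]$.

A *flow* is a measurable $y\ge0$ with $y_0\equiv1$ whose state $x=Dy$ satisfies $x(t)=x(0)+\int_0^tQy$. It need not satisfy the side constraints. Let $q\ge1$ be an upper bound on $\sum_wq_a(w)$ for every mode, including mode $0$. The content of a flow grows at rate at most $\alpha[V]\le q$, and
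$$|\dot x_v|\le q\,(1+x[V]).\tag{1}$$

A *policy* gives, for each node, a probability vector on its modes that is piecewise constant in time. Its flow is $y=\Pi(t)x+\mathbf 1_0$. Here $\Pi(t)$ splits each $x_v$ according to these probabilities and has zero row $0$, and $\mathbf 1_0$ is the unit vector of mode $0$. The state solves
$$\dot x=Q\Pi(t)x+\alpha .$$
The matrix $Q\Pi(t)$ has nonnegative off-diagonal entries. Hence, for a fixed policy, $x(t)$ is a linear function of $(x(0),\alpha)$ with nonnegative coefficients. In particular, two flows with the same policy and arrivals satisfy
$$x(0)\approx_\gamma x'(0)\quad\Longrightarrow\quad y(t)\approx_\gamma y'(t)\ \text{ for all }t\ge0.\tag{2}$$

For $y\ge0$ and $S\subseteq V$, the *traffic* across $S$ is
$$\Phi_y(S)=\sum y_aq_a(w),$$
summed over the pairs $(a,w)$ for which exactly one of $v(a)$ and $w$ lies in $S$. Only these pairs contribute to $(Qr)[S]$. So for any signed vector $r$ on the modes,
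$$|r|\le\lambda y\quad\Longrightarrow\quad|(Qr)[S]|\le\lambda\,\Phi_y(S).\tag{3}$$

## 3 Structure and Use of the Discretization

Section 3.1 defines plans, and Section 3.2 obtains a plan from a flow. Section 3.3 proves the stability lemma, which Section 3.4 uses to obtain a flow from a plan. Costs and side constraints play no role here.

### 3.1 The grid and the polyhedron of plans

Fix rationals $0<\eta\le1$ and $0<\mu\le1\le M$. Call a flow *regular* if at all times $y\ge\mu\mathbf 1$ and $x[V]\le M$. Set
$$L=\Big\lceil\log_2\frac{100\,qM(1+T)}{\eta\mu}\Big\rceil,\qquad \theta=\Big\lceil\frac{10^5nL^4}{\eta^2}\Big\rceil^{-1},\qquad N=\frac{2L}{\theta^3}.$$
Then $L\ge7$ and
$$qM(1+T)e^{-L}\le\eta\mu/100.\tag{4}$$

Let $\ell(u)=1/(1+e^{-u})$, $\tau(u)=T\ell(u)$ and $h=\ln(1+\theta^3)$. The breakpoints are the rationals
$$t_k=\tau(kh)=\frac{T}{1+(1+\theta^3)^{-k}},\qquad -N\le k\le N.$$
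Put $\Delta_k=t_k-t_{k-1}$. Since $\theta^3/2\le h\le\theta^3$, we have $Nh\ge L$. Thus the two *end intervals* $[0,t_{-N})$ and $[t_N,T]$ each have length at most $Te^{-L}$.

A *plan* consists of vectors $y^k$ for $-N\le k\le N$ and $r^k$ for $-N<k\le N$, all indexed by modes. Writing $x^k=Dy^k$, we require $y^k\ge\mu\mathbf 1$, $y_0^k=1$ and $x^k[V]\le M$ for all $k$. For $k>-N$ we also require

$$x^k-x^{k-1}=\Delta_kQ(y^k+r^k),\tag{5}$$
$$|r^k|\le7L\theta\,y^k,\tag{6}$$
$$\Delta_k|Qr^k|\le7L\theta^3x^k,\tag{7}$$
$$|x^k-x^{k-1}|\le2\theta^2x^k.\tag{8}$$

These are linear constraints. Equation (5) is flow conservation with an error $r^k$. Constraint (6) compares the error with the traffic, and (7) compares it with the fluid present. The factors $7L\theta^3$ in (7) sum to $28L^2$ over the grid, so (7) alone gives no useful error bound.

The *step function* $\bar y$ of a plan equals $y^k$ on $[t_{k-1},t_k)$. It equals $y^{-N}$ on the first end interval and $y^N$ on the last. The *policy of the plan* puts the fraction $\bar y_a(t)/(D\bar y(t))_{v(a)}$ of the fluid at $v(a)$ in mode $a$, for each $a\ne0$.

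### 3.2 From flows to plans

**Theorem 3.1** *For every regular flow $y$ there is a plan in which each $y^k$ is an average of $y(t)$ with respect to a probability density on $[0,T]$, and*
$$\int_0^T\bar y\approx_\eta\int_0^Ty,\qquad x^{-N}\approx_\eta x(0),\qquad x^N\approx_\eta x(T).$$

**Proof:** We have $\ell'=\ell(1-\ell)$, $\ell''=\ell'(1-2\ell)$ and $\ell'''=\ell'(1-6\ell')$. Hence $|\ell''|\le\ell'$, $|\ell'''|\le\ell'$ and $\ell'(u)\le e^{-|u|}$. In particular,
$$\tau'(u+z)\approx_{|z|}\tau'(u).\tag{9}$$
Let $\varphi(z)=\theta^{-1}\ell'(z/\theta)$, a probability density on $\mathbb R$. Define
$$g(u)=\int\varphi(z)\,y(\tau(u+z))\,dz,\qquad X(u)=Dg(u),\qquad y^k=g(kh).$$
Each $y^k$ is an average of $y$, so it satisfies the bounds required before (5). Differentiating the kernel gives
$$|g'|\le g/\theta,\qquad|g''|\le g/\theta^2.\tag{10}$$

*A moment bound.* We claim that
$$\int\varphi(z)\,(e^{|z|}-1)\,y(\tau(u+z))\,dz\le5L\theta\,g(u).\tag{11}$$
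For $|z|\le2L\theta$ we have $e^{|z|}-1\le4L\theta$, so this range contributes at most $4L\theta g(u)$. On the remaining range substitute $z=\theta\zeta$. By convexity, $e^{\theta|\zeta|}-1\le2\theta e^{|\zeta|/2}$. The contribution to coordinate $a$ is therefore at most
$$2\theta M\int_{|\zeta|>2L}e^{-|\zeta|/2}\,d\zeta=8\theta Me^{-L}\le\theta\mu\le\theta g_a(u).$$
This proves (11). Its coordinate $0$ says that $\int\varphi(z)(e^{|z|}-1)\,dz\le5L\theta$.

*The smoothed dynamics.* Since $x$ is Lipschitz and $\dot x=Qy$, differentiation under the integral gives
$$X'(u)=\tau'(u)\,Q\big(g(u)+r(u)\big),\tag{12}$$
where
$$r(u)=\int\varphi(z)\Big(\frac{\tau'(u+z)}{\tau'(u)}-1\Big)y(\tau(u+z))\,dz.$$
By (9) and (11), $|r(u)|\le5L\theta g(u)$.

To bound $Qr(u)$, put $\chi(z)=\tau'(u)/\tau'(u+z)$. Then
$$\tau'(u)Qr(u)=\int\varphi(z)(1-\chi(z))\,\frac{d}{dz}\,x(\tau(u+z))\,dz.$$
We have $|1-\chi|\le e^{|z|}-1$ and $|\chi'|\le\chi\le e^{|z|}$. Integrate by parts. The boundary terms vanish because $x$ is bounded and $\varphi(z)e^{|z|}\to0$. Using (11), we obtain
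$$|\tau'(u)Qr(u)|\le\int\varphi(z)\Big(\frac{e^{|z|}-1}{\theta}+e^{|z|}\Big)x(\tau(u+z))\,dz\le6L\,X(u).\tag{13}$$

*The plan constraints.* By (10), $g(u)\approx_{\theta^2}y^k$ for $u\in[(k-1)h,kh]$. This gives (8). Define
$$r^k=\frac1{\Delta_k}\int_{(k-1)h}^{kh}\tau'(u)\big(g(u)+r(u)\big)\,du-y^k.$$
Then (12) gives (5). Also $|r^k|\le(2\theta^2+5L\theta e^{\theta^2})y^k$, which gives (6).

For (7), write $\Delta_k=\tilde h\,\tau'(kh)$. By (9), $|\tilde h-h|\le h^2$. By (5), and by (12) at $u=kh$,
$$\Delta_kQr^k=\big(x^k-x^{k-1}-hX'(kh)\big)+(h-\tilde h)X'(kh)+\tilde h\,\tau'(kh)Qr(kh).$$
By Taylor's theorem, (10) and (13), the three terms are bounded in absolute value by $h^2\theta^{-2}x^k$, $h^2\theta^{-1}x^k$ and $6L(h+h^2)x^k$. Since $h\le\theta^3$, their sum is at most $7L\theta^3x^k$.

*The end states.* By (1), each $x_v$ is $2qM$-Lipschitz. Since $\tau(u)\le Te^u$,
$$|x_v^{-N}-x_v(0)|\le2qMTe^{-L}\int\varphi(z)e^{|z|}\,dz\le\eta\mu/25.$$
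As $x_v(0)\ge\mu$, we get $x^{-N}\approx_\eta x(0)$. The argument at $T$ is the same, using $T-\tau(u)\le Te^{-u}$.

*The integral.* By Fubini's theorem,
$$I:=\int\tau'(u)g(u)\,du=\int y(\tau(w))\Big(\int\varphi(z)\tau'(w-z)\,dz\Big)dw.$$
By (9) and coordinate $0$ of (11), the inner integral differs from $\tau'(w)$ by at most $5L\theta\tau'(w)$. Hence $|I-\int_0^Ty|\le5L\theta\int_0^Ty$.

Replacing $g(u)$ by $\bar y(\tau(u))$ turns $I$ into $\int_0^T\bar y$. Outside the end intervals this changes the integral by at most $2\theta^2I$. On the end intervals it changes coordinate $a$ by at most
$$2TMe^{-L}\le\frac{\eta\mu T}{50}\le\frac{\eta}{50}\int_0^Ty_a .$$
The total relative error is less than $\eta/10$. □

### 3.3 A stability lemma

Suppose that a curve $\hat x$ satisfies the dynamics of a policy up to a residual $\sigma$. The next lemma bounds the ratio of the true state to $\hat x$.

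**Lemma 3.2** *Fix a policy on a compact time interval. Let $\hat x$ be continuous and piecewise continuously differentiable, with $\hat x[V]\le\hat M$ and $\hat x_v\ge\hat Me^{-\Lambda}>0$ for all $v$. Put*
$$\hat y=\Pi\hat x+\mathbf 1_0,\qquad\sigma=\hat x'-Q\hat y.$$
*Suppose that at almost every time*
$$\sigma[S]^2\le\kappa(t)\,\Phi_{\hat y}(S)\,\hat x[S]\qquad\text{for all }S\subseteq V,\tag{14}$$
*where $\kappa\ge0$ has integral $K$. Let $x$ be the state of the policy started at the same point as $\hat x$. Then for every $p\ge2$, every node $v$ and every time,*
$$\Big|\ln\frac{x_v}{\hat x_v}\Big|\le\frac{\Lambda+1}{p}+5npK.$$

**Proof:** The state $x$ stays positive. Put $\rho_v=x_v/\hat x_v$ for $v\in V$, and $\rho_s=1$. For distinct $u,v\in V\cup\{s\}$, let $F_{uv}=\sum_{a:v(a)=u}\hat y_aq_a(v)$. Then, for $v\in V$,
$$\dot x_v=\sum_u(F_{uv}\rho_u-F_{vu}\rho_v),\qquad\hat x_v'=\sum_u(F_{uv}-F_{vu})+\sigma_v.\tag{15}$$

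Fix $\nu\in\{p,-p\}$ and define
$$\psi(\rho)=\rho^\nu-1-\nu(\rho-1),\qquad E=\sum_{v\in V}\hat x_v\psi(\rho_v),\qquad z_v=\rho_v^{\nu/2}.$$
Bernoulli's inequality $\rho^{\nu/2}\ge1+\frac\nu2(\rho-1)$ is equivalent to
$$\psi(\rho)\ge(\rho^{\nu/2}-1)^2.\tag{16}$$
Since $\max(1,z^2)\le2(z-1)^2+2$, it follows that
$$\sum_{v\in V}\hat x_v\max(1,z_v^2)\le2(E+\hat M).\tag{17}$$

*Dissipation.* Differentiation gives
$$E'=\sum_{v\in V}\Big(\psi'(\rho_v)\,\dot x_v+\big(\psi(\rho_v)-\rho_v\psi'(\rho_v)\big)\hat x_v'\Big).$$
Substitute (15). Since $\psi(1)=\psi'(1)=0$, pairs involving $s$ need no separate treatment. The coefficient of $F_{uv}$ is
$$-\big(\psi(\rho_u)-\psi(\rho_v)-\psi'(\rho_v)(\rho_u-\rho_v)\big)=-\rho_v^\nu\,\psi(\rho_u/\rho_v).$$
By (16), this is at most $-(z_u-z_v)^2$. The coefficient of $\sigma_v$ is $(1-\nu)(z_v^2-1)$. Writing $\Gamma=\sum_{u,v}F_{uv}(z_u-z_v)^2$, we get
$$E'\le-\Gamma+(p+1)\,\Big|\sum_{v\in V}\sigma_v(z_v^2-1)\Big|.\tag{18}$$

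*Level sets.* Order the $n+1$ nodes, including $s$, so that $z_{(0)}\ge\dots\ge z_{(n)}$. Put $d_j=z_{(j-1)}-z_{(j)}$ for $1\le j\le n$. The $j$th gap divides the nodes into an upper part and a lower part. Let $S_j$ be the part that does not contain $s$.

Since $z_s=1$, we may telescope $z_v^2-1$ over the gaps between $v$ and $s$. This gives
$$\Big|\sum_{v\in V}\sigma_v(z_v^2-1)\Big|\le\sum_j\big(z_{(j-1)}^2-z_{(j)}^2\big)|\sigma[S_j]|\le2\sum_jd_j\,z_{(j-1)}\,|\sigma[S_j]|.$$
If $S_j$ is the upper part, then $z_{(j-1)}\le z_v$ for all $v\in S_j$. If it is the lower part, then $z_{(j-1)}\le z_s=1$. In both cases (17) gives
$$z_{(j-1)}^2\,\hat x[S_j]\le2(E+\hat M).$$
The gaps that separate $u$ from $v$ sum to $|z_u-z_v|$, so their squares sum to at most $(z_u-z_v)^2$. Hence $\sum_jd_j^2\,\Phi_{\hat y}(S_j)\le\Gamma$. By (14) and the Cauchy–Schwarz inequality,
$$\Big|\sum_{v\in V}\sigma_v(z_v^2-1)\Big|\le2\sqrt{2\kappa(E+\hat M)}\;\sum_jd_j\sqrt{\Phi_{\hat y}(S_j)}\le2\sqrt{2n\kappa(E+\hat M)\,\Gamma}.$$

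*Integration.* Insert this bound in (18) and use $2\sqrt{b\Gamma}-\Gamma\le b$. We obtain
$$E'\le2n(p+1)^2\kappa\,(E+\hat M)\le5np^2\kappa\,(E+\hat M).$$
Initially $E=0$, so Gronwall's inequality gives $E+\hat M\le\hat M\exp(5np^2K)$. By (17) and the lower bound on $\hat x_v$,
$$\rho_v^\nu\le2\exp(\Lambda+5np^2K).$$
Taking logarithms for both choices of $\nu$ proves the lemma. □

### 3.4 From plans to flows

**Theorem 3.3** *Take any plan and any initial state $x(0)\approx_\gamma x^{-N}$. The flow $y$ of the policy of the plan satisfies $y(t)\approx_{\gamma+\eta}\bar y(t)$ for every $t\in[0,T]$.*

**Proof:** By (2) we may assume $x(0)=x^{-N}$ and $\gamma=0$. It suffices to prove $x(t)\approx_\eta D\bar y(t)$, since $y$ and $\bar y$ split each node in the same proportions. We construct a curve through the points $x^k$ to which Lemma 3.2 applies.

*The curve.* Fix $k>-N$. Let $\Pi$ be the policy on $[t_{k-1},t_k)$, and write $B=Q\Pi$, $\Delta=\Delta_k$ and $d=x^k-x^{k-1}$. By (5), (7) and (8),
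$$Bx^k\le Bx^k+\alpha=Qy^k=d/\Delta-Qr^k\le3\theta^2x^k/\Delta.$$
The matrix $e^{tB}$ is nonnegative for $t\ge0$. So for $0\le t\le\Delta$ we have $e^{tB}x^k\le e^{3\theta^2}x^k\le2x^k$, and therefore
$$|e^{tB}d|\le4\theta^2x^k.\tag{19}$$
Define
$$\hat x(t_{k-1}+t)=x^k-(1-t/\Delta)\,e^{tB}d,\qquad0\le t\le\Delta.$$
This curve runs from $x^{k-1}$ to $x^k$, so the pieces join continuously. By (19), $|\hat x-x^k|\le4\theta^2x^k$. In particular $\hat x\ge x^k/2$ and $\hat y\ge y^k/2$.

*The residual.* Direct differentiation gives
$$\sigma=\frac{e^{tB}d}{\Delta}-Qy^k=Qr^k+\frac{e^{tB}d-d}{\Delta}=Qr^k+Q\tilde r,$$
where
$$\tilde r=\frac1\Delta\,\Pi\int_0^te^{t'B}d\;dt'.$$
By (19) and (8), $|\tilde r|\le4\theta^2y^k$ and $\Delta|Q\tilde r|\le6\theta^2x^k$.

On any set $S$, each of $Qr^k$ and $Q\tilde r$ now has two bounds: one in terms of $\Phi_{y^k}(S)$, by (3), and one in terms of $x^k[S]$. Taking their geometric mean for each term,
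$$|\sigma[S]|\le(7L+\sqrt{24})\,\theta^2\sqrt{\frac{\Phi_{y^k}(S)\,x^k[S]}{\Delta}}\le16L\theta^2\sqrt{\frac{\Phi_{\hat y}(S)\,\hat x[S]}{\Delta}}.$$
So (14) holds with $\kappa=256L^2\theta^4/\Delta_k$ on the $k$th interval. Summing over the $2N$ intervals gives $K=1024L^3\theta$.

Apply Lemma 3.2 on $[t_{-N},t_N]$ with $\hat M=2M$, $\Lambda=\ln(4M/\mu)\le L-1$ and $p=4L/\eta$. Its bound is at most
$$\frac\eta4+\frac{20480\,nL^4\theta}{\eta}\le\frac\eta2 .$$
Thus the state $x^\dagger$ of the policy started from $x^{-N}$ at time $t_{-N}$ satisfies $x^\dagger\approx_{\eta/2}\hat x$.

*The end intervals.* On the first end interval the content stays below $2M$. By (1) and (4), each $x_v$ changes there by at most $3qMTe^{-L}\le0.03\,\eta\mu$. Hence $x\approx_{\eta/10}x^{-N}$ up to time $t_{-N}$.

By (2), $x\approx_{\eta/10}x^\dagger$ afterwards. Since $\hat x\approx_{\eta/10}x^k$ on the $k$th interval, we have $x\approx_{0.7\eta}x^k$ there. At the last breakpoint, $x(t_N)\approx_{0.6\eta}x^N$.

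On the last end interval the content again stays below $2M$. Each coordinate starts at $\mu/2$ or more and changes by at most $0.03\,\eta\mu$. So $x\approx_{0.7\eta}x^N$ there as well. □

## 4 An Approximation Scheme for Markovian Flows

We first prove the main theorem. Section 4.2 removes the constraint violation in two cases, and Section 4.3 explains the restrictions in the theorem.

### 4.1 General side constraints

**Theorem 4.1** *There is a polynomial-time algorithm that either correctly reports that an instance of MFP is infeasible, or returns a policy whose flow $y$ from $x^\circ$ satisfies*
$$Py(t)\le(1+\varepsilon)Cy(t)+\delta\mathbf 1\quad\text{for all }t\in[0,T],$$
*and has cost at most $(1+\varepsilon)\mathsf{OPT}+\delta$. In the reward version, the reward is at least $(1-\varepsilon)\mathsf{OPT}-\delta$. (The bounds on the objective apply when the instance is feasible.) The number of breakpoints of the policy is*
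$$O\Big(n^3\varepsilon^{-6}\log^{13}\frac{mU}{\varepsilon\delta}\Big).$$

**Proof:** Put
$$\eta=\frac\varepsilon{20},\qquad\beta=\frac{\delta}{4(1+T)},\qquad\xi=\frac{\beta}{nU(1+T)}.$$
The *padded network* is obtained by adding $\xi$ to every initial supply and every arrival rate. Under any policy, the added fluid has content at most $n\xi(1+T)$. It therefore contributes at most $\beta$ to $c^{\mathsf T}y$ and to each entry of $Py$ and $Cy$.

Apply Section 3 to the padded network. Take $q$ to be its largest total mode rate, or $1$ if that is larger. Set $\mu=\xi/(mq)$, and let $M$ be one plus its total supply plus its total arrivals over $[0,T]$.

The algorithm solves the following linear program. Minimize $\int_0^Tc^{\mathsf T}\bar y$ over all plans such that
$$Py^k\le Cy^k+\beta\mathbf 1\ \text{ for all }k,\qquad\frac{x^\circ+\xi\mathbf 1}{1+3\eta}\le x^{-N}\le(1+3\eta)(x^\circ+\xi\mathbf 1).\tag{20}$$
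If this program is infeasible, the algorithm reports infeasibility. Otherwise it returns the policy of an optimal plan.

We have $L=O(\log\frac{mU}{\varepsilon\delta})$ and $N=O(n^3L^{13}\varepsilon^{-6})$. Each $t_k$ has $O(N\log(1/\theta)+\log U)$ bits. So the linear program has polynomial size.

*The program is a relaxation.* Let $y^*$ be feasible for MFP. Superimpose on it the added fluid, split equally among the modes at each node. The state $\tilde x$ of the added fluid satisfies $\tilde x_v(0)=\xi$ and $\tilde x_v'\ge\xi-q\tilde x_v$. Hence $\tilde x_v\ge\xi/q$.

The result is a regular flow of the padded network, and it satisfies $Py\le Cy+\beta\mathbf 1$. Averages inherit this inequality. Theorem 3.1 therefore gives a plan that satisfies (20) and has value at most $e^\eta(\int c^{\mathsf T}y^*+\beta T)$. Thus a report of infeasibility is correct, and the optimal value $Z$ of the program satisfies
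$$Z\le e^\eta(\mathsf{OPT}+\beta T).\tag{21}$$

*The policy is nearly feasible and nearly optimal.* Let $y'$ and $y$ be the flows of the returned policy in the padded and original networks. Theorem 3.3 with $\gamma=3\eta$ gives $y'\approx_{4\eta}\bar y$. By linearity, $y'-y\ge0$ is the contribution of the added fluid. Therefore
$$Py\le Py'\le e^{4\eta}(C\bar y+\beta\mathbf 1)\le e^{8\eta}(Cy+2\beta\mathbf 1)\le(1+\varepsilon)Cy+\delta\mathbf 1.$$
The cost of $y$ is at most $e^{4\eta}Z$. By (21), this is at most $(1+\varepsilon)\mathsf{OPT}+\delta$.

For the reward version, maximize over the same plans. Theorem 3.1 gives $Z\ge e^{-\eta}\mathsf{OPT}$, and the reward of $y$ is at least $e^{-4\eta}Z-\beta T$. □

**Remarks**

1. Inequality (21) gives a computable lower bound on $\mathsf{OPT}$.
2. The breakpoints depend only on $T$, the accuracy, and the size parameters. The same grid serves all costs and side constraints with entries at most $U$.
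3. We have not optimized the exponents, and we do not claim that the grid is practical as stated.

### 4.2 Meeting capacities exactly

Suppose that the side constraints are *capacities* $Hy\le b$, where $H\ge0$ has zero column $0$ and $b>0$. Call a mode *idle* if its column of $H$ is zero. Idle fluid may still move, as when waiting customers abandon.

**Corollary 4.2** *Suppose that all side constraints are capacities and that every node has an idle mode.*

*(a) In the reward version, a feasible flow of reward at least $(1-\varepsilon)\mathsf{OPT}-\delta$ can be found in polynomial time. A fixed fraction of all supplies and arrivals follows a policy, and the rest stays in idle modes.*

*(b) Suppose also that there are no arrivals, and that each node has an idle mode with all rates zero that is cheapest among its modes. Then a policy with a feasible flow of cost at most $(1+\varepsilon)\mathsf{OPT}+\delta$ can be found in polynomial time.*

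**Proof:** The all-idle flow is feasible. Run Theorem 4.1 with $\varepsilon'=\varepsilon/5$ and $\delta'=\min(\delta/2,\varepsilon'/U)$. Since $b\ge U^{-1}\mathbf 1$, the resulting flow $y$ satisfies $Hy\le\lambda b$, where $\lambda=1+2\varepsilon'$.

For (a), give $y$ weight $1/\lambda$ and the all-idle flow the remaining weight. This combination is feasible and keeps at least the fraction $1/\lambda$ of the reward of $y$.

For (b), slow $y$ down. At time $t$ put $y_a(t/\lambda)/\lambda$ in each mode $a\ne0$. Put a further $(1-1/\lambda)x_v(t/\lambda)$ in the motionless idle mode of each node $v$. This is the flow of a policy, it has state $x(t/\lambda)$, and it is feasible. Its cost rate is at most $c^{\mathsf T}y(t/\lambda)$, so its cost is at most $\lambda$ times that of $y$. □

### 4.3 Why the restrictions are needed

The next reduction encodes a discrete problem in a trigonometric polynomial. This device is familiar from hardness proofs for the continuous Skolem–Pisot problem [3].

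**Theorem 4.3** *The following hold even with $T=1$, one mode per node, and a single capacity constraint.*

*(a) Deciding whether an instance of MFP is feasible is coNP-hard.*

*(b) If the rates $q_a(w)$ may be negative, no polynomial-time algorithm has the guarantee of Theorem 4.1 unless P = NP.*

**Proof:** Take a graph on vertices $1,2,\dots$ with edge set $\mathcal E$, and an integer $1\le k\le|\mathcal E|$. Deciding whether it has a cut of size at least $k$ is NP-complete. Put $\omega=16|\mathcal E|$ and
$$W(t)=\frac12-k+\sum_{ij\in\mathcal E}\frac{1-\cos(\omega^it)\cos(\omega^jt)}2.$$
The sum is multilinear in the cosines, so it never exceeds the maximum cut size. If there is no cut of size at least $k$, then $W\le-1/2$ everywhere.

Suppose instead that bits $\chi_i\in\{0,1\}$ describe such a cut. Put $t=\pi\sum_i\chi_i\omega^{-i}\le1$. Modulo $2\pi$, the angle $\omega^it$ is within $\pi/(\omega-1)$ of $\pi\chi_i$. Hence
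$$W(t)\ge\frac12-\frac{\pi|\mathcal E|}{\omega-1}>\frac14 .$$

By the product formula for cosines, $W(t)=\sum_j\gamma_j\cos(\nu_jt)$. There are $2|\mathcal E|+1$ terms, the $\nu_j\ge0$ are integers of polynomial length, and $b:=\sum_j|\gamma_j|\le|\mathcal E|$.

For each $j$ create four nodes $(j,l)$, with $l\in\mathbb Z_4$, and give them supplies $2,1,0,1$. Fluid moves from $l$ to $l\pm1$ at rate $\lambda\pm\nu_j/2$. Substitution shows that the solution is
$$x_{j,l}(t)=1+e^{-2\lambda t}\cos(\nu_jt-l\pi/2).$$
Let $l(j)=0$ if $\gamma_j\ge0$, and $l(j)=2$ otherwise. Impose the capacity $\sum_j|\gamma_j|x_{j,l(j)}\le b$. Its left side equals $b+e^{-2\lambda t}W(t)$.

With $\lambda=\max_j\nu_j$, all rates are nonnegative. The instance is feasible exactly when there is no cut of size at least $k$. This proves (a).

With $\lambda=0$, the only flow is either feasible or violates the capacity by more than $1/4$, according to the answer. The guarantee of Theorem 4.1 with $\varepsilon=1/(10|\mathcal E|)$ and $\delta=1/10$ distinguishes these cases. This proves (b). □

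## 5 Generalizations

We extend the scheme to piecewise constant data, to instantaneous arcs, and to networks of discrete jobs.

### 5.1 Piecewise constant data

**Theorem 5.1** *Suppose that $[0,T]$ is divided into $J$ given intervals, on each of which the rates, arrivals, costs and side constraints are constant. Then the guarantees of Theorem 4.1 on the constraints and the objective still hold. The running time and the number of breakpoints are polynomial, with $J$ as an additional parameter.*

**Proof:** Use $\eta=\varepsilon/(20J)$. Pad the network as before, and choose $q$, $M$ and $\mu$ for the whole horizon. Take one plan on each interval, and impose that interval's side constraints as in (20). Impose the initial condition of (20) on the first plan. Require the last state of each plan and the first state of the next to be within a factor $1+3\eta$ of each other.

Given a feasible flow, pad it and apply Theorem 3.1 on each interval. The linking constraints hold because $e^{2\eta}\le1+3\eta$. So the program is again a relaxation, with the same bounds on $Z$.

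Conversely, Theorem 3.3 and induction give $y'\approx_{4j\eta}\bar y$ on the $j$th interval. Since $4J\eta=\varepsilon/5$, the remaining estimates in the proof of Theorem 4.1 are unchanged. □

### 5.2 Instantaneous arcs

In [8] the controller chooses flow rates directly, and fluid crosses an arc in zero time. Adding feedback to that model gives the following problem:
$$
\begin{aligned}
\text{minimize}\quad&\int_0^T(c^{\mathsf T}f+h^{\mathsf T}x)\,dt\\
\text{subject to}\quad&\dot x=Bx+Gf+\alpha,\quad x(0)=x^\circ,\\
&Hf+H'x\le b,\qquad f,x\ge0.
\end{aligned}
$$
We make three assumptions.

- The data $c,h,H,H',b,\alpha,x^\circ$ are nonnegative, and the constraints imply $f\le U\mathbf 1$.
- The matrix $B$ has nonnegative off-diagonal entries and nonpositive column sums.
- The column of $G$ for an arc $e$ with tail $v(e)$ is $p_e-\mathbf 1_{v(e)}$, where $p_e\ge0$ and $p_e[V]\le1$.

With $B=0$ and one node for each pair of a vertex and a commodity, these are the dynamics and capacities of the multiflow problem with holding costs.

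**Theorem 5.2** *Under these assumptions, one can in polynomial time either correctly report infeasibility, or find $f,x\ge0$ that satisfy the dynamics exactly, satisfy $Hf+H'x\le(1+\varepsilon)b+\delta\mathbf 1$ at all times, and cost at most $(1+\varepsilon)\mathsf{OPT}+\delta$. Each $f_e$ is a piecewise constant multiple of $x_{v(e)}$.*

**Proof:** Let $m'\ge1$ be an upper bound on the number of arcs. Put
$$\beta=\frac{\delta}{8(1+T)},\qquad\zeta=\frac{\beta}{nU(1+T)},\qquad\lambda=\frac{m'U^2}{\zeta}.$$
Give each node $v$ a rest mode whose column of $Q$ is $B_v$. For each arc $e$ leaving $v$, give it a mode with column $B_v+\lambda G_e$. These columns correspond to nonnegative rates. Every flow $y$ yields a solution of the dynamics through $f_e=\lambda y_e$ and $x=Dy$. Translate the cost and the constraints in the same way.

Now add $\zeta$ to all supplies and arrival rates, and add $\beta$ to each entry of $b$. Let $z$ solve $\dot z=Bz+\zeta\mathbf 1$ with $z(0)=\zeta\mathbf 1$. Then $z_v\ge\zeta/U$ and $z[V]\le\beta/U$.

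Given a feasible pair $(f,x)$, put $y_e=f_e/\lambda$. At each node these amounts sum to at most $\zeta/U\le z_v$. So we can put the remainder of $x_v+z_v$ in the rest mode. This gives a feasible flow of the modified instance, with additional cost at most $\beta T$.

Apply Theorem 4.1 to the modified instance, with accuracy $\varepsilon$ and $\delta/2$. Run the resulting policy on the original supplies and arrivals. Removing the added fluid can only decrease $f$ and $x$, and the stated bounds follow. □

### 5.3 Stochastic networks

Let $x^\circ$ be integral, and let jobs arrive in independent Poisson streams of rates $\alpha_v$. A *rule* may use the whole history of the network. At every time it gives each job a probability vector on the modes of its node, and the job moves at the correspondingly averaged rates. Thus a job may be given a fraction of a server.

Let $Y_a(t)$ be the total weight on mode $a$, with $Y_0\equiv1$. A rule is *admissible* if $HY(t)\le b$ at all times, almost surely. We assume that the entries of $H$ lie in $[0,1]$, so one job uses at most one unit of each resource. Let $\mathsf{OPT}_{\rm st}$ be the supremum of $\mathbb E\int_0^Tc^{\mathsf T}Y$ over admissible rules.

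**Theorem 5.3** *There is an absolute constant $C_0$ with the following property. Suppose that every node has an idle mode and that*
$$\min_ib_i\ge C_0\,\varepsilon^{-2}\ln\frac{mRU}{\varepsilon\delta}.$$
*Then an admissible rule with expected reward at least $(1-\varepsilon)\mathsf{OPT}_{\rm st}-\delta$ can be computed in polynomial time.*

**Proof:** We use the standard method of letting jobs follow a fluid solution independently. For any admissible rule, $\mathbb EY$ is a feasible flow. Hence $\mathsf{OPT}_{\rm st}\le\mathsf{OPT}$.

Apply Corollary 4.2(a) with accuracy $\varepsilon/2$ and $\delta/2$. Multiply the fraction that follows the policy by $1-\varepsilon/2$. Each job independently follows the policy with this probability, and otherwise stays in idle modes. The expected reward is at least $(1-\varepsilon)\mathsf{OPT}-\delta/2$, and $H\,\mathbb EY(t)\le(1-\varepsilon/2)b$.

At a fixed time, the load $(HY)_i$ is a sum of independent terms in $[0,1]$, one for each initial job, and an independent compound Poisson term with jumps in $[0,1]$. We may assume $\varepsilon b_i\ge4$. By Bernstein's inequality, the probability that $(HY)_i>b_i-1$ for some $i$ is at most
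$$p_0=R\exp\big(-\varepsilon^2\min_ib_i/32\big).$$

Let $N_0$ be the number of intervals of the policy. Let $Z$ be the total number of jobs that appear by time $T$, and put $Z_2=(\mathbb E(1+Z)^2)^{1/2}$. Within an interval, a load changes only when a job arrives or moves, and then by at most one. These events have total intensity at most $q(1+Z)$.

A first violation therefore occurs either at the start of an interval, or at a jump from a state in which some load exceeds $b_i-1$. Bounding the expected number of such jumps by Cauchy–Schwarz, the probability of any violation is at most
$$p_1=N_0p_0+qTZ_2\sqrt{p_0}.$$

At the first moment when a violation would occur, put all present and future jobs in idle modes. This rule is admissible. By Cauchy–Schwarz again, it loses at most $UTZ_2\sqrt{p_1}$ in expected reward. Each of $N_0$, $q$, $T$ and $Z_2$ is bounded by a fixed polynomial in $mU/(\varepsilon\delta)$. So the loss is at most $\delta/2$ when $C_0$ is large enough. □

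## 6 Conclusions

Continuous linear programs with Markovian feedback can be approximated by one linear program of polynomial size, provided that the side constraints may be violated by a factor $1+\varepsilon$ and an additive $\delta$. This holds even when the horizon is exponentially longer than the fastest time scale. The proof replaces the convexity argument of the separated case with smoothing in logarithmic time and a stability bound on cuts.

Two questions remain. The first is the true number of breakpoints needed. Our bound grows as $\varepsilon^{-6}$ up to logarithmic factors, whereas $\varepsilon^{-1/2}$ suffices without feedback [8]. The second is whether the result extends to networks in which fluid multiplies or is assembled from several inputs, as in Bellman's production models. Our proof uses conservation of fluid, in (3) and (15), and does not cover them.
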